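# SHARP CONVEXITY THRESHOLDS FOR ANYTIME-VALID INFERENCE ON FRÉCHET VARIANCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Asymptotic confidence sequences for Fréchet variance are available when squared distance is smooth in a finite-dimensional chart. It has been suggested that a growth condition at the mean could replace this smoothness. We determine when it can in bounded $p$-uniformly convex spaces with convex distance, for $p>2$. If the Fréchet function grows at least as the $\kappa$th power of distance, $2\le\kappa\le p$, estimating the centre changes the empirical variance by $O(n^{-\beta})$ almost surely, where $\beta=\kappa/\{p(\kappa-1)\}$. No dimension or entropy condition is needed. A Reed–Solomon construction gives compact convex subsets of $L^p$ on which no estimator attains a prescribed faster rate, even with law-dependent constants. The usual confidence-sequence widths can therefore be guaranteed over this class exactly when $2/p+1/\kappa\ge1$. This means $p\le4$ under quadratic growth and $p\le3$ without a growth assumption. The threshold $3$ also governs minimax root-$n$ estimation for bounded laws in the whole of $\ell_p$, and for positive-definite matrices of unrestricted size under the affine-invariant Schatten-$p$ metric.

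## 1 INTRODUCTION

The Fréchet variance of a random object is its smallest expected squared distance from a point. Dubey & Müller (2019) proved a central limit theorem for the empirical version under entropy conditions. Anonymous (2027) obtained asymptotic confidence sequences, in the sense of Waudby-Smith et al. (2024), from both recomputed empirical means and predictable centres. Both constructions work because the error from estimating the centre is smaller than the scalar boundary. Their proofs use a finite-dimensional chart and a positive Hessian. Appendix B.1 of that paper proposes local growth as a possible substitute in more general metric spaces.

Dimension-free results for the *mean* support this proposal. Stability arguments give fast rates in Hadamard spaces and in small balls of positively curved spaces (Escande, 2024; Brunel & Serres, 2025). They now reach the full uniqueness radius (Schötz, 2026; Boukhateb et al., 2026). Bartl et al. (2025) treat Banach spaces with a quadratic modulus of convexity. These settings exclude $L^p$ for $p>2$. For optimization in normed spaces, exponents governed by weaker convexity appear in Sridharan & Tewari (2010) and Juditsky & Nesterov (2014).

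Two obstacles separate these results from a sharp theory for the variance. First, population growth need not be inherited by the empirical criterion, and without an entropy bound there is no uniform rate with which to transfer it. Second, a minimum value can be easier to estimate than a minimizer. Lower bounds for optimization, or for nearly nonunique means (Hundrieser et al., 2024), therefore do not settle the question. Value estimation has been studied for convex and linear stochastic programs (Guigues et al., 2016; Yang & Yuan, 2026). Here, however, every loss must be a squared distance to a point of the feasible set. Moreover, an asymptotic confidence sequence need only work for each fixed law, so a minimax bound alone does not rule it out.

Our contribution has three parts. We prove an entropy-free, almost-sure profiling bound in bounded uniformly convex spaces. We show that its order is exact for this class, against all estimators and along a single fixed law. Finally, without a growth assumption, we identify the minimax exponent in unconstrained $\ell_p$ and in a Schatten-norm version of the affine-invariant covariance geometry. To our knowledge, the resulting thresholds for Fréchet variance are new.

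Several tools are borrowed. Replace-one stability of penalized minimizers is due to Bousquet & Elisseeff (2002) and Shalev-Shwartz et al. (2010). Feldman (2016) used error-correcting codes against empirical risk minimization; ours hide the optimal value from every estimator. The unconstrained example reduces to estimating a power sum of probabilities, whose phase transition was found by Jiao et al. (2015). It uses moment matching in the manner of Raskhodnikova et al. (2009).

Section 2 gives the setting, Section 3 the results and their mechanisms, and Section 4 the remaining questions. Appendix A contains the proofs.

## 2 METHODOLOGY

Let $X_1,X_2,\ldots$ be independent copies of $X$ in a complete separable metric space $(\mathcal M,d)$. Unless stated otherwise, its diameter is at most one. Put
$$F(m)=\mathbb E\,d(X,m)^2,\qquad F_n(m)=n^{-1}\sum_{i=1}^n d(X_i,m)^2,\qquad V=\min F.$$
Fix $p>2$ and $\kappa\in[2,p]$.

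**Assumption U** (Uniform convexity). There is $K>0$ such that every pair $y,z$ has a midpoint $m$ satisfying, for all $x$,
$$d(x,m)\le\frac{d(x,y)+d(x,z)}2,\qquad d(x,m)^p\le\frac{d(x,y)^p+d(x,z)^p}2-Kd(y,z)^p. \tag{1}$$

The first inequality is convexity of distance. The second is the midpoint form of $p$-uniform convexity (Naor & Silberman, 2011). By Lemma A.1, $F$ and $F_n$ have unique minimizers $\mu$ and $\widehat\mu_n$.

**Assumption G** (Growth). There is $\lambda>0$ such that $F(m)-V\ge\lambda d(m,\mu)^\kappa$ for all $m$.

The case $\kappa=2$ is the metric counterpart of a positive Hessian. The case $\kappa=p$ follows from Assumption U, again by Lemma A.1. Consequently, growth in a neighbourhood of $\mu$ implies Assumption G with a smaller $\lambda$. Write $\sigma^2=\operatorname{Var}\{d(X,\mu)^2\}$ and
$$\beta=\frac{\kappa}{p(\kappa-1)},\qquad\text{so that}\qquad \frac1{p-1}\le\beta\le\frac2p<1. \tag{2}$$
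A law is *nondegenerate* if $V>0$ and $\sigma^2>0$.

### 2.1 BOUNDARY AND COVERAGE TARGET

Fix $\alpha\in(0,1)$ and a burn-in $n_0$. Intervals $[T_n\pm h_n]$ are a $(1-\alpha)$ *asymptotic confidence sequence* for $\vartheta$ if some positive random radii $h_n^*$ satisfy
$$\mathbb P\{|T_n-\vartheta|\le h_n^*\text{ for all }n\ge n_0\}\ge1-\alpha,\qquad h_n/h_n^*\to1\quad\text{a.s.} \tag{3}$$
Eventual almost-sure containment with eventually positive radii implies (3), since one can enlarge the finitely many radii that fail.

Let $b_\alpha(n)$ be either boundary used by Anonymous (2027). The normal-mixture boundary has order $(n\log n)^{1/2}$, and the finite law-of-the-iterated-logarithm (LIL) boundary has order $(n\log\log n)^{1/2}$. Both satisfy
$$\liminf_n b_\alpha(n)/(n\log\log n)^{1/2}>\sqrt2. \tag{4}$$

### 2.2 OFFLINE AND PREDICTABLE ESTIMATION

Let $\widehat V_n=F_n(\widehat\mu_n)$, and let $\widehat\sigma_n^2$ be the empirical variance of the losses at $\widehat\mu_n$. With $\check V_n=\max(\widehat V_n,n^{-2})$, the offline interval of Anonymous (2027) is
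$$\big[\log\check V_n\pm\widehat\sigma_n b_\alpha(n)/(n\check V_n)\big]. \tag{5}$$
We analyse it without modification.

Riemannian gradient steps are unavailable here, so we obtain predictable centres by restarts, following the idea of Juditsky & Nesterov (2014). Fix $c_0\in\mathcal M$. For $i$ in the batch $\mathcal B_j=\{2^{j-1},\ldots,2^j-1\}$, record $Y_i=d(X_i,c_{j-1})^2$. At the end of the batch, set
$$c_j=\arg\min_m\Big\{|\mathcal B_j|^{-1}\sum_{i\in\mathcal B_j}d(X_i,m)^2+\tfrac\lambda4d(m,c_{j-1})^\kappa\Big\}. \tag{6}$$
The predictable interval is (5) with the empirical mean and variance of $Y_1,\ldots,Y_n$ in place of $\widehat V_n$ and $\widehat\sigma_n^2$. It needs only $O(\log n)$ minimizations, but it stores a batch and uses $\kappa$ and $\lambda$.

### 2.3 REPRESENTATIVE GEOMETRIES

**Functions.** Clarkson's inequality states that
$$\|G\|_p^p+\|H\|_p^p\le\tfrac12\{\|G+H\|_p^p+\|G-H\|_p^p\}. \tag{7}$$
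It gives Assumption U, with $K=2^{-p}$, on every closed convex subset of $L^p$.

**Covariance matrices.** On $\mathrm{SPD}(D)$, let $d_p(P,Q)=\|\log(P^{-1/2}QP^{-1/2})\|_p$, using the Schatten norm. The choice $p=2$ is the usual affine-invariant metric. A congruence moves any pair to $e^H,e^{-H}$, with midpoint $I$ and distance $2\|H\|_p$. We have $d_p(e^G,I)=\|G\|_p$ and $d_p(e^G,e^{\pm H})\ge\|G\mp H\|_p$ (Bhatia, 2003). Inequality (7) holds for Schatten norms (McCarthy, 1967). Together with the triangle inequality, it gives (1) with $K=2^{-p}$ for every $D$.

## 3 THEORETICAL GUARANTEES AND LIMITS

The cost of estimating the centre is the profiling remainder $W_n=F_n(\mu)-\widehat V_n\ge0$.

**Theorem 1** (Profiling without a chart). *Under Assumptions U and G, there is $C=C(p,\kappa,K,\lambda)$ such that*
$$\mathbb EW_n\le Cn^{-\beta},\qquad \mathbb P(W_n>Cn^{-\beta})\le\exp\{-n^{(1-2/p)^2}/C\}. \tag{8}$$
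*For a nondegenerate law, $\widehat\sigma_n\to\sigma$ almost surely and*
$$\log\check V_n-\log V=\frac1{nV}\sum_{i=1}^n\{d(X_i,\mu)^2-V\}+O_{\rm a.s.}(n^{-\beta}). \tag{9}$$
*If $\beta\ge1/2$, the intervals (5) eventually contain $\log V$ almost surely. If $\beta>1/2$, so do the predictable intervals. If $\beta<1/2$, the intervals $[\widehat V_n\pm2Cn^{-\beta}]$ eventually contain $V$ almost surely.*

The proof adds the penalty $\theta d(m,\mu)^\kappa$ to $F_n$, purely as a device of analysis. Uniform convexity makes the penalized minimizer stable, and more so when it is near $\mu$. Population growth converts stability back into proximity. Together they bound the expected $\kappa$th power of its distance from $\mu$ by $C(\theta n)^{-\beta}$. This quantity also controls how fast the minimum value changes with $\theta$. Since $\beta<1$, the penalty can be removed at total cost $O(n^{-\beta})$.

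The next theorem shows that neither bias correction nor a different choice of centres improves this order. Estimators may be randomized, may use unlimited computation, and may know the space and all constants.

**Theorem 2** (Lower bound for all procedures). *There are $\lambda,c>0$, depending only on $p$ and $\kappa$, for which the following hold. Each space below is a compact convex subset of $L^p[0,1]$ of diameter at most one, and each law satisfies Assumption G with this $\lambda$.*

*(a) For every $n$ there is a space on which every estimator $T_n$ satisfies $\mathbb P(|T_n-V|\ge cn^{-\beta})\ge1/2$ for some law.*

*(b) Let $w_n>0$ satisfy $\liminf_n n^\beta w_n=0$. There is a space on which, for every sequence of estimators $T_n$, some nondegenerate law satisfies*
$$\limsup_n|T_n-V|/w_n=\infty\quad\text{almost surely}.$$

In the construction, each observation reveals one symbol of a word, and the feasible centres encode the words of a Reed–Solomon code. The observed word is either a codeword or a codeword with a quarter of its symbols changed. In both cases one codeword is best by a fixed margin, which gives growth. The two cases have different Fréchet variances. Yet for a random codeword, samples covering at most a quarter of the positions have exactly the same distribution in both cases. Repeating this at infinitely many scales produces one law on which errors recur.

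By (8), $\mathbb E|\widehat V_n-V|\le n^{-1/2}+Cn^{-\beta}$. Part (a) matches the second term, and Bernoulli laws on a segment match the first. Part (b) gives the sequential conclusion.

**Corollary 1** (Exact threshold). *For $p>2$ and $2\le\kappa\le p$, the following are equivalent.*

1. *$2/p+1/\kappa\ge1$.*
2. *The intervals (5) form an asymptotic confidence sequence for every nondegenerate law under Assumptions U and G.*
3. *Every compact convex subset of $L^p[0,1]$ of diameter at most one admits a procedure that, for each nondegenerate law satisfying Assumption G, gives an asymptotic confidence sequence for $\log V$ of radius $O_{\rm a.s.}\{(\log n/n)^{1/2}\}$.*

| Condition at the mean | Exponent $\beta$ | Usual widths guaranteed exactly when |
|---|---|---|
| Quadratic growth | $2/p$ | $p\le4$ |
| No growth assumption | $1/(p-1)$ | $p\le3$ |

For $p>4$, therefore, compactness, bounded Lipschitz losses, a unique mean and quadratic growth do not together permit the widths of Anonymous (2027).

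**Unconstrained centres.** Theorem 2 uses a specially designed feasible set. The threshold $3$ also appears without one. Let $\mathfrak R_n$ be the minimax mean absolute error for $V$ in either of two models:

- laws on the unit ball of $\ell_p$, with centres ranging over all of $\ell_p$;
- laws on the unit ball about $I$ in $(\mathrm{SPD}(D),d_p)$, with centres ranging over all of $\mathrm{SPD}(D)$ and the worst case taken over $D$.

**Theorem 3** (Sequence spaces and covariance matrices). *In both models, for every $\varepsilon>0$,*
$$c_{p,\varepsilon}\{n^{-1/2}+n^{-1/(p-1)-\varepsilon}\}\le\mathfrak R_n\le C_p\{n^{-1/2}+n^{-1/(p-1)}\}.$$
*In particular, $\mathfrak R_n=O(n^{-1/2})$ if and only if $p\le3$.*

To see the mechanism, let $X$ equal the $j$th unit vector with small probability $\pi_j$. Then $1-V$ is asymptotically proportional to $\sum_j\pi_j^{p/(p-1)}$. The value $p=3$ corresponds to the critical power $3/2$ of Jiao et al. (2015).

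## 4 CONCLUDING REMARKS

In bounded spaces satisfying Assumption U, growth can replace chart smoothness exactly up to the line $2/p+1/\kappa=1$. Beyond it, the empirical Fréchet variance remains rate-optimal over the class, but the attainable width is polynomially larger.

Some questions remain open. Our predictable procedure is not one-pass, and we have not proved its validity on the critical line. For unconstrained centres we obtain a minimax exponent, only for $\kappa=p$, and leave subpolynomial factors undetermined. The covariance lower bound requires growing matrix size and does not conflict with root-$n$ asymptotics at fixed $D$.

## A THEORETICAL SUPPLEMENT

Constants $C$ depend only on $p,\kappa,K,\lambda$ and may change between lines. In diameter one, squared distance is $2$-Lipschitz in each argument.

### A.1 SUPPORTING RESULTS

**Lemma A.1** (Convexity of powers). *Under Assumption U, put $K_1=2K/\{p(p-1)\}$. Let $m$ be the midpoint of $y,z$ in (1), and let $R=\max\{d(x,y),d(x,z)\}>0$. For $2\le\nu\le p$,*
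$$\tfrac12d(x,y)^\nu+\tfrac12d(x,z)^\nu-d(x,m)^\nu\ge K_1d(y,z)^p/R^{p-\nu}. \tag{A.1}$$
*Every Fréchet function has a unique minimizer and satisfies Assumption G with $\kappa=p$ and $\lambda=2K_1$. Existence and uniqueness persist after adding $\theta d(\cdot,o)^\kappa$, for any $o\in\mathcal M$ and $\theta\ge0$.*

*Proof.* The function
$$\phi(t)=\frac{p(p-1)}{\nu(\nu-1)}R^{p-\nu}t^\nu-t^p$$
is convex and nondecreasing on $[0,R]$. The first inequality in (1) therefore gives $\phi\{d(x,m)\}\le[\phi\{d(x,y)\}+\phi\{d(x,z)\}]/2$. Rearranging and using the second inequality proves (A.1).

Taking $\nu=2$, using $R\le1$ and integrating gives
$$\tfrac12F(y)+\tfrac12F(z)-F(m)\ge K_1d(y,z)^p. \tag{A.2}$$
Adding the penalty preserves (A.2). Minimizing sequences are thus Cauchy, and the minimizer is unique. Setting $z=\mu$ gives the growth bound. □

The same growth bound makes the empirical minimizers continuous in the data, and hence measurable.

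**Lemma A.2** (Localized stability). *Under Assumption U, fix $o\in\mathcal M$ and $\theta>0$. Let $m_\theta$ minimize $F_n+\theta d(\cdot,o)^\kappa$, and put $A_\theta=\mathbb E\,d(m_\theta,o)^\kappa$. With $\gamma=(p-\kappa)/\{\kappa(p-1)\}\in[0,1)$,*
$$\mathbb E\{F(m_\theta)-F_n(m_\theta)\}\le C\{(\theta n)^{-\beta}\}^{1-\gamma}A_\theta^\gamma. \tag{A.3}$$

*Proof.* Replace $X_1$ by an independent copy. Let $G,G'$ be the two penalized criteria and $y,z$ their minimizers. Put $\delta=d(y,z)$ and $R=\max\{d(y,o),d(z,o)\}$.

Suppose $\delta>0$. The value of $G$ at the midpoint is at least $G(y)$. Applying (A.1) to the penalty, and midpoint convexity to $F_n$, gives
$$G(z)-G(y)\ge2\theta K_1\delta^p/R^{p-\kappa}.$$
The same bound holds for $G'(y)-G'(z)$. In the sum of these two differences, everything cancels except the two exchanged losses, which contribute at most $4\delta/n$. Hence
$$\delta\le(K_1\theta n)^{-1/(p-1)}R^{\kappa\gamma},$$
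and this also holds when $\delta=0$.

By exchangeability, the left side of (A.3) equals $\mathbb E\{d(X_1,z)^2-d(X_1,y)^2\}\le2\mathbb E\delta$. Conclude using Jensen's inequality, $\mathbb ER^\kappa\le2A_\theta$ and $\beta(1-\gamma)=1/(p-1)$. □

### A.2 PROOF OF THEOREM 1

*Step 1. Localize the penalized minimizer.* Take $o=\mu$ in Lemma A.2. Since $F_n(m_\theta)\le F_n(\mu)$, Assumption G gives
$$\lambda A_\theta\le\mathbb EF(m_\theta)-V\le\mathbb E\{F(m_\theta)-F_n(m_\theta)\}.$$
Combining this with (A.3) yields
$$A_\theta\le C(\theta n)^{-\beta},\qquad \mathbb E\{F(m_\theta)-F_n(m_\theta)\}\le C(\theta n)^{-\beta}. \tag{A.4}$$

*Step 2. Remove the penalty.* Let $\Phi(\theta)=\mathbb E\min_m\{F_n(m)+\theta d(m,\mu)^\kappa\}$. Evaluating at $m_\theta$ gives $\Phi(2\theta)\le\Phi(\theta)+\theta A_\theta$. Also $0\le\Phi(\theta)-\mathbb E\widehat V_n\le\theta$. Since $\beta<1$,
$$\Phi(1)-\mathbb E\widehat V_n\le\sum_{j\ge1}2^{-j}A_{2^{-j}}\le Cn^{-\beta}.$$
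By (A.4), $V-\Phi(1)\le\mathbb E\{F(m_1)-F_n(m_1)\}\le Cn^{-\beta}$. Adding these bounds gives $\mathbb EW_n\le C_0n^{-\beta}$ for a constant $C_0$.

*Step 3. Obtain the tail bound.* Define $r$ by $K_1r^p=2C_0n^{-\beta}$, and put
$$W_n(r)=\sup_{d(m,\mu)\le r}\{F_n(\mu)-F_n(m)\}\le W_n.$$
Changing one observation changes $W_n(r)$ by at most $4r/n$. McDiarmid's bounded-differences inequality gives
$$\mathbb P\{W_n(r)>2C_0n^{-\beta}\}\le\exp\{-C_0^2n^{1-2\beta}/(8r^2)\}.$$
The power of $n$ in the exponent is $1-2\beta(p-1)/p$, which is at least $(1-2/p)^2$ by (2).

Suppose $d(\widehat\mu_n,\mu)>r$. Starting at $\widehat\mu_n$, repeatedly take the midpoint with $\mu$. Every point obtained has $F_n$ at most $F_n(\mu)$. By (A.2), the first one within distance $r$ of $\mu$ has $F_n<F_n(\mu)-K_1r^p$. Thus, on the event $W_n(r)\le2C_0n^{-\beta}$, we have $d(\widehat\mu_n,\mu)\le r$ and $W_n=W_n(r)$. This proves (8).

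*Step 4. Deduce offline coverage.* Borel–Cantelli gives $W_n\le Cn^{-\beta}$ eventually and $\widehat\mu_n\to\mu$, almost surely. The losses at $\widehat\mu_n$ and $\mu$ differ uniformly by at most $2d(\widehat\mu_n,\mu)$, so the strong law gives $\widehat\sigma_n\to\sigma$.

Now $\widehat V_n=F_n(\mu)-W_n$. The scalar LIL and a Taylor expansion of the logarithm give (9). If $\beta\ge1/2$, its remainder is $o\{(\log\log n/n)^{1/2}\}$, and the strict inequality (4) gives eventual containment. If $\beta<1/2$, then $F_n(\mu)-V=o_{\rm a.s.}(n^{-\beta})$, which gives the last assertion of the theorem.

*Step 5. Treat the predictable centres.* Let $Z_j=F(c_j)-V$. Condition on the earlier batches and apply Lemma A.2 with $o=c_{j-1}$ and $\theta=\lambda/4$. Comparing (6) with its value at $\mu$ gives
$$\mathbb E(Z_j\mid\text{past})\le\theta d(\mu,c_{j-1})^\kappa-\theta A_\theta+C(2^{-j\beta})^{1-\gamma}A_\theta^\gamma\le\tfrac14Z_{j-1}+C2^{-j\beta}.$$
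The second inequality uses growth and Young's inequality. By induction, $\mathbb EZ_j\le C2^{-j\beta}$. In particular, $c_j\to\mu$ almost surely.

For $i\in\mathcal B_j$, write $Y_i=d(X_i,\mu)^2+Z_{j-1}+D_i$, as in Anonymous (2027). The $D_i$ are martingale differences, and growth and Jensen's inequality give $\mathbb ED_i^2\le Ci^{-2\beta/\kappa}$. Hence $\sum_iD_i/\sqrt i$ converges almost surely. If $\beta>1/2$, the nonnegative series $\sum_j\sum_{i\in\mathcal B_j}Z_{j-1}/\sqrt i$ has finite expectation. Kronecker's lemma now gives
$$n^{-1}\sum_{i\le n}Y_i=F_n(\mu)+o_{\rm a.s.}(n^{-1/2}).$$
Since $c_j\to\mu$, the empirical variance of the $Y_i$ tends to $\sigma^2$. Coverage follows as in Step 4. □

### A.3 PROOF OF THEOREM 2

We construct spaces of diameter at most $12$. Rescaling at the end changes only the constants.

*Step 1. Define the space.* There are finitely or countably many blocks $k$. They have amplitudes $a_1=1$ and $0<a_{k+1}\le a_k/2$, and sizes $N_k\ge N_0\ge4$ that are powers of two. The constants $\eta\in(0,1)$ and $N_0$ will depend only on $p,\kappa$. Set
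$$t_k=\eta a_k^{(p-\kappa)/(\kappa-1)}N_k^{-\beta},\qquad\Delta_k=a_k^pt_k.$$
By (2),
$$t_kN_k^{1/p}\le t_kN_k^{1/(p-1)}\le\eta,\qquad(a_kt_kN_k^{1/p})^\kappa=\eta^{\kappa-1}\Delta_k. \tag{A.5}$$

Let $\mathbb F_k$ be the field with $N_k$ elements, and index block $k$ by $I_k=\mathbb F_k^2$. For $f:\mathbb F_k\to\mathbb F_k$, let $\mathbf 1_f\in\mathbb R^{I_k}$ be the indicator of its graph. Let $\mathcal R_k$ be the Reed–Solomon code of polynomials of degree less than $N_k/4$. Two distinct codewords agree at fewer than $N_k/4$ points. A uniformly random codeword has independent uniform values at any $N_k/4$ distinct points.

On the disjoint union of the $I_k$, define
$$U=\Big\{u\ge0:\sum_{i\in I_k}u_i=a_k\text{ for all }k\Big\},\qquad S=\prod_k\operatorname{conv}\big(\{0\}\cup\{a_kt_k\mathbf 1_g:g\in\mathcal R_k\}\big).$$
Take $\mathcal M=U\times S$, with norm
$$\|(u,v)\|^p=\|u+v\|_p^p+\|u\|_2^p.$$
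The map $(u,v)\mapsto(u+v,u)$ is a linear isometry into $\ell_p\oplus_p\ell_2$. This space embeds isometrically in $L^p[0,1]$, using disjointly supported functions on one half of the interval and independent Gaussian variables on the other. By (A.5), block $k$ of any point of $\mathcal M$ has norm at most $3a_k$. Thus $\mathcal M$ is compact and convex, with diameter at most $12$.

*Step 2. Define the laws.* Let $\chi_k:\mathbb F_k\to\{0,1\}$ indicate a fixed quarter of the field. For codewords $g_k\in\mathcal R_k$ and bits $s_k$, put $h_k=g_k+s_k\chi_k$. Under $P_{g,s}$,
$$X=(\xi,0),\qquad\xi=\sum_ka_ke_{(J_k,h_k(J_k))},$$
where the $e_i$ are unit vectors and the $J_k$ are independent and uniform on $\mathbb F_k$. The norm $\rho=\|X\|$ is deterministic and lies in $[1,4]$.

The coordinate permutations $(j,y)\mapsto(j,y+g_k(j))$ preserve $\mathcal M$ and carry $P_{0,s}$ to $P_{g,s}$. The Fréchet variance therefore depends only on $s$; call it $V(s)$. We regard $F$ as a convex, continuously differentiable function on the ambient normed space.

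*Step 3. Estimate the gradient.* Call $m=(u,v)$ *flat* if $u\in U$, $u_i\le4a_k/N_k$ on $I_k$, and each block of $v$ equals $a_kt_k\mathbf 1_{f_k}$ for some function $f_k$. The $f_k$ need not be codewords. At a flat point, with $z=u+v$ and $i\in I_k$, (A.5) gives
$$\|m\|\le5N_0^{-1/2}+2\eta,\qquad N_k(z_i/a_k)^{p-1}\le\{\eta+4N_0^{-(p-2)/(p-1)}\}^{p-1}. \tag{A.6}$$
Both bounds tend to zero as $\eta\to0$ and $N_0\to\infty$. Differentiation gives
$$-\partial_{v_i}F(m)=2\,\mathbb E\Big[\|X-m\|^{2-p}\big\{1_{\{\xi_i=a_k\}}(a_k-z_i)^{p-1}-1_{\{\xi_i=0\}}z_i^{p-1}\big\}\Big],$$
and $\mathbb P(\xi_i=a_k)=\mathbf 1_{h_k}(i)/N_k$. By (A.6), we can choose $\eta$ small and $N_0$ large so that every flat point satisfies $\|m\|\le1/2$ and
$$-\partial_{v_i}F(m)=\frac{2\rho^{2-p}a_k^{p-1}}{N_k}\{\mathbf 1_{h_k}(i)+\epsilon_i\},\qquad|\epsilon_i|\le\tfrac1{16}.$$

Let $\operatorname{agr}(f)$ be the fraction of points at which $f=h_k$, and put $K_2=4^{1-p}$. Summing over two graphs shows that, at every flat point,
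$$\operatorname{agr}(f)-\operatorname{agr}(f')\ge\tfrac14\quad\Longrightarrow\quad\big\langle\nabla_vF,\,a_kt_k(\mathbf 1_{f'}-\mathbf 1_f)\big\rangle\ge K_2\Delta_k. \tag{A.7}$$
This also holds with $\mathbf 1_{f'}$ replaced by the zero vector, assigned agreement zero.

*Step 4. Locate the mean and verify growth.* Let $v^*$ have blocks $a_kt_k\mathbf 1_{g_k}$, and let $u^*$ minimize $F(\cdot,v^*)$ on $U$. Strict convexity makes $u^*$ unique. It is therefore invariant under permutations of $I_k$ that preserve the graphs of both $g_k$ and $h_k$. Every orbit of these permutations has at least $N_k/4$ elements. Hence $\mu=(u^*,v^*)$ is flat.

Write the loss as $\Psi(\|\xi-u-v\|_p^2,\|\xi-u\|_2^2)$, where $\Psi(A,B)=(A^{p/2}+B^{p/2})^{2/p}$ is convex and increasing in each argument. At $\mu$,
$$\partial_B\Psi=\big(\|\xi-u^*\|_2/\|X-\mu\|\big)^{p-2}\ge10^{2-p}.$$
The first argument of $\Psi$ lies above its linearization at $\mu$. The second exceeds its linearization by exactly $\|u-u^*\|_2^2$. The tangent inequality for $\Psi$ and first-order optimality of $u^*$ thus give, on $\mathcal M$,
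$$F(u,v)-F(\mu)\ge10^{2-p}\|u-u^*\|_2^2+\langle\nabla_vF(\mu),v-v^*\rangle. \tag{A.8}$$

Express block $k$ of $v$ as a convex combination of its generating points, with total weight $\omega_k$ on those other than $v_k^*$. We have $\operatorname{agr}(g_k)\ge3/4$, while every other codeword has agreement at most $1/2$. By (A.7), the last term of (A.8) is at least $K_2\sum_k\omega_k\Delta_k$. On the other hand, $\kappa\le p$ and (A.5) give
$$\|v-v^*\|_p^\kappa\le\sum_k(2\omega_ka_kt_kN_k^{1/p})^\kappa\le2^\kappa\sum_k\omega_k\Delta_k.$$
Finally, $\|(u,v)-\mu\|\le2\|u-u^*\|_2+\|v-v^*\|_p$. Since $\kappa\ge2$ and $U$ is bounded, $\mu$ is the Fréchet mean and Assumption G holds with $\lambda=\lambda(p,\kappa)>0$.

*Step 5. Separate the variances.* Suppose $s_k=1$, and obtain $s'$ by setting this bit to zero. Let $v'$ be $v^*$ with block $k$ replaced by $a_kt_k\mathbf 1_{h_k}$. The point $(u^*,v')$ is flat. Since $\operatorname{agr}(h_k)-\operatorname{agr}(g_k)=1/4$, convexity and (A.7) at this point give
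$$V(s)=F(u^*,v^*)\ge F(u^*,v')+K_2\Delta_k.$$
The permutation $(j,y)\mapsto(j,y-\chi_k(j))$ of block $k$ is an ambient isometry. It sends $P_{g,s}$ to $P_{g,s'}$ and sends $(u^*,v')$ into $\mathcal M$. Thus $F(u^*,v')\ge V(s')$, and
$$V(s)-V(s')\ge K_2\Delta_k. \tag{A.9}$$

*Step 6. Hide one bit.* Draw the codewords uniformly and the bits fairly, all independently. Suppose $n\le N_k/4$. Given the bits, the other blocks and the sampled positions, the observed values of $h_k$ at distinct positions are independent and uniform, whatever the value of $s_k$. Therefore
$$s_k\text{ is independent of }\big(X_1,\ldots,X_n,(s_l)_{l\ne k}\big). \tag{A.10}$$

For part (a), use one block, with $N_1$ the least power of two that is at least $\max(4n,N_0)$. By (A.9) and (A.10), every estimator errs by at least $K_2\Delta_1/2$ with average probability at least $1/2$. Since $\Delta_1=\eta N_1^{-\beta}$, part (a) follows.

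*Step 7. Ensure nondegeneracy.* For part (b), fix $s_1=1$; statement (A.10) still holds for $k\ge2$. We have $V\ge1/4$ because $\|X-\mu\|\ge1/2$.

Hold the other blocks of $X$ fixed, and let $i$ be its occupied coordinate in the first block. With $z=u^*+v^*$, the $\ell_p$ part of $\|X-\mu\|^p$ depends on $i$ through $(1-z_i)^p-z_i^p$. This function has derivative at most $-p2^{2-p}$ on $[0,1]$. At uncorrupted positions $z_i\ge t_1$, and at corrupted positions $z_i\le4/N_1$. The $\ell_2$ part varies by $O(1/N_1)$. Since $t_1=\eta N_1^{-\beta}$ and $\beta<1$, the two kinds of position give different losses once $N_1$ is large. Fix such an $N_1$. Then $\sigma^2>0$.

*Step 8. Produce one hard law.* Put $n_1=N_0$. For $k\ge2$, first choose
$$0<a_k\le\min\{a_{k-1}/2,\ K_2\Delta_{k-1}/576\}.$$
Then choose $n_k>n_{k-1}$ and a power of two $N_k\in[4n_k,8n_k)$ such that $\Delta_k\ge kw_{n_k}$. This is possible because $\liminf_n n^\beta w_n=0$.

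Let $s^{(k)}$ be $s$ with all bits after the $k$th set to zero. This change moves $X$ by at most $6a_{k+1}$, and the loss is $24$-Lipschitz. Hence
$$|V(s)-V(s^{(k)})|\le144a_{k+1}\le K_2\Delta_k/4. \tag{A.11}$$

Let $\mathcal G_k$ be generated by $s_1,\ldots,s_k$, the first $n_{k+1}$ observations and the estimator's randomization. The event
$$E_k=\{|T_{n_k}-V(s^{(k)})|\ge K_2\Delta_k/2\}$$
belongs to $\mathcal G_k$. By (A.9) and (A.10), $\mathbb P(E_k\mid\mathcal G_{k-1})\ge1/2$ for $k\ge2$. Thus infinitely many $E_k$ occur almost surely. On each of them, (A.11) gives $|T_{n_k}-V(s)|\ge K_2kw_{n_k}/4$. By Fubini's theorem, this happens $P_{g,s}$-almost surely for almost every fixed $(g,s)$. This proves part (b). □

### A.4 PROOF OF COROLLARY 1

Statement 1 is equivalent to $\beta\ge1/2$, so Theorem 1 gives statement 2. Statement 2, scale consistency and Section 2.3 give statement 3.

Suppose statement 3 holds and $\beta<1/2$. Take the space in Theorem 2(b) for $w_n=\{\log(n+1)/n\}^{1/2}$, and let $T_n$ be the centres of the asserted intervals. For every admissible law, (3) gives $|T_n-\log V|=O(w_n)$ with probability at least $1-\alpha>0$. On that event, $|e^{T_n}-V|=O(w_n)$. This contradicts Theorem 2(b) for the estimators $e^{T_n}$. □

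### A.5 PROOF OF THEOREM 3

*Step 1. Upper bound and parametric term.* In both models, a centre outside the concentric ball of radius $2$ is worse than the centre of that ball. The ball is closed under midpoints by (1). Rescaling and applying (8) with $\kappa=p$ gives the upper bound.

Both models contain a unit segment. The Bernoulli laws on its endpoints with parameters $1/4$ and $1/4+1/(8\sqrt n)$ have variances separated by order $n^{-1/2}$. Their $n$-sample Kullback–Leibler divergence is at most $1/12$. Le Cam's two-point argument gives the lower bound of order $n^{-1/2}$.

*Step 2. Match power sums.* Put $q=p/(p-1)\in(1,2)$ and fix an integer $L\ge1$. On $(0,\infty)^{L+1}$, consider the map sending $x$ to its power sums of orders $1,\ldots,L$ and $q$. At a point with distinct coordinates, its Jacobian is a row-scaled generalized Vandermonde matrix and is nonsingular. The inverse function theorem gives positive probability vectors $x^0,x^1$ whose power sums agree at orders $1,\ldots,L$ and differ at order $q$.

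Take $B=\lceil2n^{1+1/L}\rceil$ blocks of $L+1$ coordinates. Under hypothesis $s\in\{0,1\}$, assign each block an independent uniform permutation of $x^s/B$. Call the resulting probability vector $\pi$, and let $X=e_j$ with probability $\pi_j$.

Given the sampled block labels, the probability of a specified sequence of at most $L$ symbols within a block is a symmetric polynomial in $x^s$ of degree at most $L$. By Newton's identities, it is the same under both hypotheses. Some block receives more than $L$ observations with probability at most $n^{L+1}/B^L\le2^{-L}$. The two mixture laws are therefore within total variation $1/2$.

*Step 3. Compute the variance.* Let $B\to\infty$ with $L$ fixed. Clipping coordinates shows that $\mu$ vanishes off the support of $\pi$ and that $0\le\mu_j\le1$. Lemma A.1 and $\|e_j-\mu\|_p^2\ge1-2\mu_j$ give
$$\|\mu\|_p^p\le C\{F(0)-V\}\le2C\|\pi\|_q\|\mu\|_p.$$
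Since $\|\pi\|_q\to0$, also $\|\mu\|_p\to0$. Thus $\omega_j=\|e_j-\mu\|_p^{2-p}\to1$ uniformly in $j$. The stationarity equations
$$\pi_j\omega_j(1-\mu_j)^{p-1}=\mu_j^{p-1}\sum_{l\ne j}\pi_l\omega_l$$
then imply $\mu_j=\{1+o(1)\}\pi_j^{1/(p-1)}$ uniformly. Both $\mu_j$ and $\|\mu\|_p^p$ are $O(B^{-1/(p-1)})$. Expanding $\|e_j-\mu\|_p^2=\{(1-\mu_j)^p-\mu_j^p+\|\mu\|_p^p\}^{2/p}$ and averaging gives
$$V=1-\Big(2-\frac2p\Big)B^{-1/(p-1)}\Big\{\sum_j(x_j^s)^q+o(1)\Big\}.$$

The hypotheses are therefore separated by a constant multiple of $n^{-(1+1/L)/(p-1)}$. Le Cam's argument for the two mixtures gives the same lower bound for the risk when $n$ is large. Choose $L\ge1/\varepsilon$. Smaller $n$ are covered because minimax risk is nonincreasing in $n$.

*Step 4. Transfer to covariance matrices.* Take $D=B(L+1)$ and observations $\exp(\operatorname{diag}e_j)$. Conjugation by any diagonal sign matrix is an isometry that fixes every observation. The unique Fréchet mean is therefore diagonal. The logarithm maps the positive diagonal matrices isometrically onto $\ell_p^D$, so the variances and the testing problem are those of Steps 2 and 3. □
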